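# A Utilization Threshold for Nonparametric Delay Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

Link delay distributions on a multicast tree are identifiable from end-to-end delays when every queue is empty with positive probability. This paper shows that the cost of estimating them has a sharp threshold. Consider a known, lossless $b$-ary tree with $N$ links. The link delays are independent and bounded, and each is zero with probability at least $p$ and otherwise continuous. If $bp>1$, then $\Theta(\varepsilon^{-2}\log N)$ probes are necessary and sufficient to estimate all link means, or all link distributions in Wasserstein distance, to within $\varepsilon$. This is the same order as with direct access to every link. If $bp<1$, the *logarithm* of the required number of probes has order $\min\{\log N,\varepsilon^{-a}\}+\log(\varepsilon^{-1}\log N)$, with $a=1/2$ for the means and $a=1$ for the distributions. On deep trees, estimation therefore passes from parametric to logarithmic rates when the permitted utilization exceeds $1-1/b$. The estimator for the first regime and the lower bounds for the second extend to irregular, lossy trees under analogous conditions at each node. With flexicast groups of bounded size, the lower bounds hold for every $p<1$.

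**Index Terms**

network tomography, multicast, link utilization, percolation, deconvolution, moment estimation, minimax rates, monitoring

## I. INTRODUCTION

An operator who wants to locate congestion in a network often has no access to its routers. Active tomography works around this by sending probes from a source to receivers at the edge and inferring the link delays from the end-to-end delays. Probes consume bandwidth, and traffic conditions change within minutes. The method is thus useful only when a modest number of probes suffices.

Identifiability in this problem is well understood. Discrete delay models are treated in [2] and [3]. For general distributions, [4] shows under mild conditions that the link delays are determined up to shifts, in the spirit of Kotlarski's lemma [5]. The shifts matter, since they conceal the mean delays. Lawrence, Michailidis and Nair [1] remove them by giving each link a positive probability of an empty queue, and they prove that the resulting model is identifiable. They note that this assumption is doubtful on busy networks, where they rely instead on relations between the mean and the higher moments. Their stated aim is estimation that is fast and statistically efficient on large networks.

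Less is known about sample sizes. The work in [6] recovers the topology and a fixed number of central moments of bounded delays, to fixed accuracy, from polylogarithmically many probes. Central moments are blind to shifts, and finitely many of them determine a distribution only within a parametric family. These results leave open whether the nonparametric model of [1] can be estimated accurately on a large network, and how busy the network may be.

This paper answers both questions. The deciding quantity is the expected number of idle links leaving a router. When it exceeds one, a simple estimator performs within a constant factor of a monitor placed on the link itself. When it is below one, no estimator attains any polynomial rate on deep trees, and we find the exact logarithmic rates in the lossless, bounded case. For a binary tree the change occurs at 50% utilization, although identifiability persists at every utilization below 100%.

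Several ingredients have precedents. Subtree minima are used in [2], and [1] uses ties between two receivers to observe the first link. Certifying a hidden state by its appearance in two subtrees is the mechanism of the random cluster model of Mossel and Steel [7], which has a percolation threshold for topology recovery; see also [8]. In those models a change on an edge erases the ancestral state, so nothing survives below the threshold. A queueing delay only shifts the state, and information reaches the receivers at every load. The main work here is to measure how much of it does. We also use subtree averaging, familiar from broadcasting on trees [9], moment-matching lower bounds as in [10], and the passage from moments to Wasserstein distance as in [11].

Section II sets up the inverse problem. Section III gives the model and the main theorem. Section IV develops the estimators, and Section V gives the lower bounds. Section VI applies the results to monitoring. Proofs are in the Appendices.

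## II. THE INVERSE PROBLEM

Let $\mathcal T$ be a known tree with source $0$, interior nodes $\mathcal I$ and receivers $\mathcal R$. The source has the single child $1\in\mathcal I$. Every interior node $v$ has a set $\mathcal D(v)$ of at least two children. Link $k$ joins node $k$ to its parent $f(k)$, and there are $N$ links. Write $h_v$ for the number of links from $v$ to the nearest receiver below it.

A probe suffers delay $X_k\in[0,\infty]$ on link $k$, where $\infty$ denotes loss. Its cumulative delays are
$$S_0=0,\qquad S_k=S_{f(k)}+X_k.$$
A multicast probe reveals $Y_r=S_r$ for all $r\in\mathcal R$. A flexicast probe [3] reveals $Y_r$ for a chosen group of receivers. Probes are multicast unless we say otherwise, and $n\ge1$ is their number.

We fix some labels for later use. For each interior node $v$, choose two distinct children $v'$ and $v''$. For a receiver, put $v'=v''=v$. For each node $v\ne0,1$, choose a sibling $\sigma(v)$, and put $\sigma(1)=\sigma(0)=0$.

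## III. MODELS AND THE THRESHOLD

We use the framework of [1]. Delays are independent across links, and probes are independent and identically distributed. On link $k$,
$$\mathbb P\{X_k<\infty\}=\alpha_k,\qquad X_k\mid\{X_k<\infty\}\ \sim\ G_k=p_k\delta_0+(1-p_k)F_k, \tag{1}$$
where $F_k$ is an arbitrary continuous distribution on $(0,\infty)$. The utilization of the link is $1-p_k$, and $\mu_k$ denotes the mean of $G_k$. Define
$$q_k=\alpha_kp_k,\qquad \beta_v=\sum_{i\in\mathcal D(v)}q_i,\qquad A_k=\mathbb P\{S_k<\infty\}.$$
Thus $\beta_v$ is the expected number of links out of $v$ that pass a probe with no delay.

We compare distributions by the Wasserstein distance $W(G,G')=\int|G(x)-G'(x)|\,dx$. For distributions on $[0,1]$ with means $\mu$ and $\mu'$,
$$|\mu-\mu'|\le W(G,G')\le\sup_x|G(x)-G'(x)|. \tag{2}$$

*Theorem 1:* Fix $b\ge2$ and $0<p<1$. Let every interior node have $b$ children, and let every receiver lie $h$ links below node 1, so that $h\asymp\log N$. Consider all models (1) with $\alpha_k=1$, $p_k\ge p$ and $F_k$ supported on $[0,1]$ for every $k$.

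Let $n_\mu$ be the least number of probes for which some estimator achieves $\max_k|\hat\mu_k-\mu_k|\le\varepsilon$ with probability at least $3/4$ under every such model. Define $n_W$ in the same way using $\max_kW(\hat G_k,G_k)$. The following hold for all $h\ge1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ and the implied constants depend only on $b$ and $p$.

(a) If $bp>1$, then $n_\mu\asymp n_W\asymp h/\varepsilon^2$.

(b) If $bp=1$, then $h/\varepsilon^2\lesssim n_\mu\le n_W\lesssim h^5/\varepsilon^2$.

(c) If $bp<1$, then
$$\log n_\mu\asymp\min\{h,\varepsilon^{-1/2}\}+\log(h/\varepsilon),\qquad \log n_W\asymp\min\{h,\varepsilon^{-1}\}+\log(h/\varepsilon).$$

Appendix A derives the theorem from the propositions of the next two sections, which hold on general trees.

*Remark 1:* The number of probes is bounded by a polynomial in $\log N$ and $1/\varepsilon$ if and only if the permitted utilization $1-p$ is at most $1-1/b$. Beyond that point, accuracy $\varepsilon=h^{-2}$ for the means already costs a positive power of $N$.

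*Remark 2:* The same propositions give rates for a single link $k$. In case (a) the error is $O(n^{-1/2})$, wherever the link lies. In case (c), if $h_k$ exceeds a sufficiently large multiple of $\log n$, the minimax error has order $(\log n)^{-2}$ for $\mu_k$ and $(\log n)^{-1}$ for $G_k$.

## IV. ESTIMATION

### A. Lightly Loaded Networks

For each probe, let $Z_v$ be the smallest delay recorded by a receiver at or below $v$, except that $Z_0=0$. Call the probe a *tie* for link $k$ if
$$Z_{k'}=Z_{k''}<\infty\qquad\text{and}\qquad Z_{\sigma(k)}=Z_{\sigma(f(k))}<\infty. \tag{3}$$
The first equality certifies that $Z_{k'}=S_k$, and the second that $Z_{\sigma(k)}=S_{f(k)}$. Let $\hat G_k$ be the empirical distribution of $Z_{k'}-Z_{\sigma(k)}$ over the ties, or $\delta_0$ if there are none. One pass up the tree gives all the minima, so the samples for all links are extracted in $O(nN)$ operations.

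*Example:* Let node 1 have children 2 and 3, with receivers 4, 5 below node 2 and receivers 6, 7 below node 3. A probe is a tie for link 2 when $Y_4=Y_5<\infty$ and $\min(Y_6,Y_7)=0$. It then reveals $X_2=Y_4$.

*Proposition 1:* Let $\mathcal T$ be a general tree following (1), with $q_k\ge q>0$ for all $k$. Let $H$ be the largest distance from node 1 to a receiver. Let $\theta$ be any applicable one of the following:

- $\theta=1-1/\rho$, if $\beta_v\ge\rho>1$ for all $v\in\mathcal I$;
- $\theta=1/(H+1)$, if $\beta_v\ge1$ for all $v\in\mathcal I$;
- $\theta=q^H$, with no further condition.

Then, for every link $k$ and $0<\varepsilon\le1$,
$$\mathbb P\Big\{\sup_x|\hat G_k(x)-G_k(x)|>\varepsilon\Big\}\le2\exp\big(-nA_kq^5\theta^4\varepsilon^2/2\big).$$

The proof is in Appendix B.

*Remark 3:* A monitor on link $k$ would record about $nA_k$ finite delays. In the first case, tomography loses only a constant factor against this monitor, whatever the size and depth of the tree. No smoothness or tail condition is needed. The bound at $x=0$ also covers the estimation of $p_k$.

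### B. Timestamp Errors

Exact ties are an idealization. Suppose that each recorded $Y_r$ is in error by at most $\tau$, for instance through rounding. Accept a probe when both equalities in (3) hold to within $2\tau$, and truncate the resulting difference to $[0,1]$.

*Proposition 2:* Let $\mathcal T$ be a general tree following (1), with $\alpha_k=1$, $p_k\ge q>0$ and $\beta_v\ge\rho>1$ throughout. Suppose that each $F_k$ has a density on $[0,1]$ bounded by $B$. There are $c,C>0$, depending only on $q$ and $\rho$, with the following property. If $\varepsilon,\delta\in(0,1/2]$, $\tau\le c\varepsilon/B$ and $n\ge C\varepsilon^{-2}\log(N/\delta)$, then the modified estimator satisfies $\max_kW(\hat G_k,G_k)\le\varepsilon$ with probability at least $1-\delta$.

The proof is in Appendix C. The required clock resolution does not depend on the size of the network.

### C. Moment Estimation at Any Load

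Below the threshold, ties can be exponentially rare, so we turn to moment matching. We assume here that there is no loss and that delays lie in $[0,1]$. For $X\sim G$, let $L(s)=\mathbb Ee^{-sX}$ and define
$$\mathcal M_j(G)=L(j)/L(1)^j .$$
These are the moments of $e^{-X}/\mathbb Ee^{-X}$. Like central moments, they are unchanged by shifts.

Fix an order $m\ge2$. Define subtree averages by $\bar Y_r=Y_r$ at receivers and $\bar Y_v=(\bar Y_{v'}+\bar Y_{v''})/2$ at interior nodes. Given a link $k$, write $u=u_0=f(k)$ and $u_{l+1}=f(u_l)$. Define the reference delay
$$R_k=\frac1m\sum_{l=0}^{m-1}\bar Y_{\sigma(u_l)}$$
if the path from the source to $u$ has more than $m$ links, and $R_k=0$ otherwise. Subtracting $R_k$ cancels all but $m$ of the links on that path. Spreading the reference over $m$ side branches keeps the resulting variances exponential in $m$, which is what the sharp rate requires.

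For $v\in\{k,u\}$ with $v\neq 0$, and $1\le j<m$, put
$$\xi_v(s,t)=\mathbb E\exp\{-s(\bar Y_{v'}-R_k)-t(\bar Y_{v''}-R_k)\},\qquad \Gamma_v(j)=\frac{\xi_v(j,1)}{\xi_v(j,0)\,\xi_v(0,1)}.$$
Put $\Gamma_0(j)=1$. Appendix D shows that
$$\mathcal M_j(G_k)=\prod_{l=1}^{j-1}\frac{\Gamma_k(l)}{\Gamma_u(l)},\qquad 2\le j\le m. \tag{4}$$

Estimate each $\xi_v$ by the median of its sample means over $\lceil8\log(4m/\delta)\rceil$ equal blocks of probes. Substituting in (4) gives estimates $\hat M_j$. Let $\tilde G_k$ minimize
$$\sum_{j=2}^m\big[\hat M_j-\mathcal M_j(G)\big]^2$$
over distributions $G$ on $[0,1]$ with $G(\{0\})\ge p$. This set is weakly compact, so a minimizer exists. Let $\tilde\mu_k$ be its mean.

*Proposition 3:* Let $\mathcal T$ be a general tree with independent delays in $[0,1]$, each equal to zero with probability at least $p>0$. There is a constant $C$, depending only on $p$, such that if $0<\delta\le1/2$ and $n\ge C^m\log(1/\delta)$, then for each link $k$,
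$$|\tilde\mu_k-\mu_k|\le C/m^2\qquad\text{and}\qquad W(\tilde G_k,G_k)\le C/m$$
with probability at least $1-\delta$.

The proof is in Appendix D. It does not use continuity of the $F_k$.

## V. LOWER BOUNDS

The exponential cost in Proposition 3 is unavoidable on deep, busy trees. This is so even when all loss rates and utilizations are known.

*Proposition 4:* Let $\mathcal T$ be a general tree and let $k\in\mathcal I$. Fix $\alpha_i\in(0,1]$ and $p_i\in(0,\bar p]$ for every link $i$, where $\bar p<1$. Assume one of the following.

(i) Every interior node $v$ at or below $k$ has at most $b$ children and satisfies $\beta_v\le\rho<1$.

(ii) Each probe is sent to at most $g$ receivers. The groups may be chosen adaptively.

There are $c,C>0$, depending only on $(\bar p,b,\rho)$ in case (i) and on $(\bar p,g)$ in case (ii), with the following property. For each integer $2\le m\le ch_k$ there are two pairs of models (1), with the given $\alpha_i,p_i$ and with all $F_i$ absolutely continuous on $[0,1]$, such that:

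(a) in the first pair, the values of $\mu_k$ differ by at least $c/m^2$;

(b) in the second pair, the distributions $G_k$ are at least $c/m$ apart in $W$;

(c) in each pair, the laws of the data from $n$ probes are within $Cne^{-m}$ in total variation.

Consequently, estimating $\mu_k$ to within $\varepsilon$, with probability at least $3/4$ under all such models, requires
$$n\ge c\exp\big(c\min\{h_k,\varepsilon^{-1/2}\}\big).$$
For $G_k$ in the distance $W$, the same bound holds with $\varepsilon^{-1}$ in place of $\varepsilon^{-1/2}$.

The proof is in Appendix E. Its main step shows that, up to an error exponentially small in $h_k$, the law of the observations depends on $S_k$ as an analytic function would. This happens although every link distribution has an atom and a discontinuous density.

*Remark 4:* Case (ii) places no condition on $\beta_v$. Flexicast schemes with groups of bounded size can identify the model [1], but on deep trees they lose the parametric rate at every positive utilization.

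*Remark 5:* The threshold does not depend on rough densities. If all densities are required to be at most 3, estimating $G_k$ still needs $c\exp(c\min\{h_k,\varepsilon^{-1/2}\})$ probes. Without a bound on the densities, even distinguishing the given $p_k$ from $p_k=1$ needs $ce^{ch_k}$ probes. Both statements hold under (i) or (ii), and are proved at the end of Appendix E.

## VI. NETWORK MONITORING

Suppose that in-control distributions $G_k^*$ are given and that the network is stationary within each monitoring window. Flag link $k$ when $\sup_x|\hat G_k(x)-G_k^*(x)|>\varepsilon$. Assume that $q_k\ge q$ and $\beta_v\ge\rho>1$ throughout the network during the window. By Proposition 1, a window of
$$O\!\left(\frac{\log(N/\delta)}{\varepsilon^2\min_kA_k}\right)$$
probes then suffices. With probability at least $1-\delta$, the rule flags every link whose distribution function has moved by more than $2\varepsilon$, and flags no unchanged link.

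Under the conditions of Proposition 4 there is no comparable rule. Take the first pair of models as the in-control and out-of-control states. The change moves at least $c/m^2$ of mean delay from each link leaving router $k$ to the link entering it. For any control chart, the probability of an alarm within $n$ probes changes by at most $Cne^{-m}$. Fast monitoring of small changes in the means on deep, busy networks therefore requires further modeling assumptions. The mean-variance relation of [1] is one assumption of this kind.

## VII. CONCLUSION

An atom at zero makes link delays identifiable. Whether they can be estimated at the parametric rate on a deep tree depends on whether the idle links percolate. For lossless regular trees with bounded delays, we have found the number of probes up to a constant factor on one side of the threshold, and its logarithm up to a constant factor on the other.

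Some questions remain. At $bp=1$ the power of $\log N$ is undetermined. The matching upper bound for busy networks is proved only without loss. The constants have not been optimized, so the lower bounds describe growth with depth and say little about trees with a few layers. All of the results assume independent delays.

## APPENDIX A
## PROOF OF THEOREM 1

By (2), $n_\mu\le n_W$. We first show that $n_\mu\gtrsim h/\varepsilon^2$, even if every $X_k$ is observed.

Start from the model with $p_k=p$ and $F_k$ uniform on $[0,1]$ for all $k$. Put $a=12\varepsilon/(1-p)$, which is at most 1 for small $\varepsilon_0$. In alternative $k$, give $F_k$ the density $1-a$ on $[0,1/2]$ and $1+a$ on $(1/2,1]$. This raises $\mu_k$ by $3\varepsilon$, so an $\varepsilon$-accurate estimator identifies the alternative. Each alternative has Kullback–Leibler divergence at most $a^2$ per probe from the starting model. Fano's inequality gives
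$$na^2\ge\tfrac34\log N-\log2\ge\tfrac1{10}\log N,$$
since $N\ge3$.

Proposition 1, (2) and a union bound give $n_W\lesssim\theta^{-4}h/\varepsilon^2$. The first two choices of $\theta$ prove (a) and (b).

For (c), the choice $\theta=p^h$ gives $\log n_W\lesssim h+\log(h/\varepsilon)$. Proposition 3 with $\delta=1/(4N)$ gives $\log n_\mu\lesssim\varepsilon^{-1/2}+\log h$ and $\log n_W\lesssim\varepsilon^{-1}+\log h$. Together these are the upper bounds.

For the lower bounds, the Fano estimate gives $\log n_\mu\ge\log(h/\varepsilon)\ge1$ when $\varepsilon_0$ is small. Proposition 4(i), with $k=1$ and $\rho=bp$, gives $\log n_\mu\ge c\min\{h,\varepsilon^{-1/2}\}-C$. Combining the two proves the claim for $n_\mu$. The argument for $n_W$ is the same. $\square$

## APPENDIX B
## PROOF OF PROPOSITION 1

Let $D_v$ be the smallest total delay along a path from $v$ down to a receiver, with $D_r=0$ at receivers. Put $\tilde D_v=X_v+D_v$ and $\tilde D_0=0$. Then $Z_v=S_{f(v)}+\tilde D_v$ for $v\ne0$, and $D_v=\min_{i\in\mathcal D(v)}\tilde D_i$ for $v\in\mathcal I$.

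Write $\theta_v=\mathbb P\{D_v=0\}$. With $x=\beta_v\min_{i\in\mathcal D(v)}\theta_i$,
$$\theta_v=1-\prod_{i\in\mathcal D(v)}(1-q_i\theta_i)\ge1-e^{-x}\ge\frac{x}{1+x}.$$
We argue by induction from the receivers, where $\theta_r=1$. If $\beta_v\ge\rho>1$, the bound $\theta_v\ge1-1/\rho$ is preserved. If $\beta_v\ge1$, then $1/\theta_v\le1+\max_i1/\theta_i$. In every case a single path gives $\theta_v\ge q^H$. Hence $\theta_v\ge\theta$ and $\mathbb P\{\tilde D_v=0\}\ge q\theta$.

Consider random variables in $[0,\infty]$ with no atom in $(0,\infty)$. Sums and minima of independent such variables are again of this kind. Two independent such variables almost surely do not share a value in $(0,\infty)$.

Put $u=f(k)$. It follows that, up to a null set, the event (3) is the intersection of
$$\{X_k<\infty\},\qquad\{\tilde D_{k'}=\tilde D_{k''}=0\},\qquad\{S_{f(u)}<\infty,\ X_u=\tilde D_{\sigma(k)}=\tilde D_{\sigma(u)}=0\}.$$
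The second event is omitted if $k$ is a receiver, and the third is omitted if $k=1$. On the intersection, $Z_{k'}-Z_{\sigma(k)}=X_k$.

The variables displayed depend on disjoint sets of links. A tie therefore has probability $\pi_k\ge A_kq^5\theta^4$, and given a tie, $X_k$ has law $G_k$.

The number $T$ of ties is binomial with parameters $n$ and $\pi_k$. Given $T$, the Dvoretzky–Kiefer–Wolfowitz inequality [12] bounds the probability of an error above $\varepsilon$ by $2e^{-2T\varepsilon^2}$. Finally,
$$\mathbb Ee^{-2T\varepsilon^2}\le\exp\{-n\pi_k(1-e^{-2\varepsilon^2})\}\le\exp(-n\pi_k\varepsilon^2/2).\qquad\square$$

## APPENDIX C
## PROOF OF PROPOSITION 2

Keep the notation of Appendix B. Put $\theta=1-1/\rho$, $y=q\theta$ and $K=2B/y^2$. We claim that $D_v$ has a density on $(0,\infty)$ bounded by $K\theta_v$. This is trivial at receivers.

Assume the claim for the children of $v$, and write $y_i=p_i\theta_i\ge y$. On $(0,\infty)$, the density of $\tilde D_i$ is at most $p_iK\theta_i+B\le(K+B/y)y_i$. The density of $D_v$ is therefore at most
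$$(K+B/y)\sum_iy_i\prod_{l\ne i}(1-y_l)=(K+B/y)\,\mathbb P\{\text{exactly one }\tilde D_i\text{ vanishes}\}.$$

If $D_v=0$, then $\tilde D_i$ vanishes for some $i\ne v'$ or for some $i\ne v''$. One of these two events has probability at least $\theta_v/2$, and it is independent of the excluded child. So at least two of the $\tilde D_i$ vanish with probability at least $y\theta_v/2$. The density of $D_v$ is thus at most $(K+B/y)(1-y/2)\theta_v\le K\theta_v$, which proves the claim.

Each recorded minimum is within $\tau$ of $Z_v$. Every true tie is therefore accepted, with a value within $2\tau$ of $X_k$. If any other probe is accepted, then in one of the pairs
$$(\tilde D_{k'},\tilde D_{k''}),\qquad(X_u+\tilde D_{\sigma(k)},\tilde D_{\sigma(u)})$$
the two variables are within $4\tau$ of each other and are not both zero. As before, the first pair is omitted for receivers and the second for $k=1$. The variables in each pair are independent and have densities at most $K+2B$ on $(0,\infty)$. A false acceptance thus has probability at most $32\tau(K+2B)$.

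Put $\pi=q^5\theta^4$. Choose $c$ so that this probability is at most $\pi\varepsilon/16$ and, using $B\ge1$, so that $2\tau\le\varepsilon/4$. By Chernoff's bounds, there are at least $n\pi/2$ true ties and at most $n\pi\varepsilon/8$ false acceptances, except with probability $2e^{-n\pi\varepsilon/48}$. The modified estimator is then within $2\tau+\varepsilon/4\le\varepsilon/2$ of the exact-tie estimator in $W$. Proposition 1 at accuracy $\varepsilon/2$ and a union bound complete the proof. $\square$

## APPENDIX D
## PROOF OF PROPOSITION 3

*Step 1: the identity (4).* Let $L_i(s)=\mathbb Ee^{-sX_i}$, $V_i=\bar Y_i-S_{f(i)}$ and $\Lambda_v(s)=\mathbb Ee^{-s(S_v-R_k)}$. For interior $v\in\{k,u\}$,
$$s(\bar Y_{v'}-R_k)+t(\bar Y_{v''}-R_k)=(s+t)(S_v-R_k)+sV_{v'}+tV_{v''}. \tag{5}$$
The three terms involve disjoint sets of links. If $v$ is a receiver, only the first term is present. In both cases
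$$\Gamma_v(j)=\frac{\Lambda_v(j+1)}{\Lambda_v(j)\Lambda_v(1)}.$$
This also holds when $v=u=0$, since then $\Lambda_0=1$.

Because $X_k$ is independent of $S_u-R_k$, we have $\Lambda_k=\Lambda_uL_k$. Hence
$$\frac{\Gamma_k(j)}{\Gamma_u(j)}=\frac{L_k(j+1)}{L_k(j)L_k(1)},$$
and the product in (4) telescopes.

*Step 2: variances.* Let $s,t\ge0$ with $s+t\le m$, and write (5) as $\sum_it_iX_i$. The statistic $\exp(-\sum_it_iX_i)$ has mean $\xi_v(s,t)$. The ratio of its second moment to its squared mean is $\prod_ir_i(t_i)$, where $r_i(x)=L_i(2x)/L_i(x)^2$. Put $a=\log(1/p)$. Then
$$\log r_i(x)\le a\quad(x\ge0),\qquad\log r_i(x)\le x^2/4\quad(x\in\mathbb R). \tag{6}$$
The first bound holds because $L_i(2x)\le L_i(x)$ and $L_i(x)\ge p$ for $x\ge0$. The second holds because $(\log L_i)''$ is the variance of a distribution on $[0,1]$, and so is at most $1/4$.

In $V_i$, link $i$ has coefficient 1. At $j$ levels below $i$, at most $2^j$ links appear, each with coefficient $2^{-j}$. Let $J\ge0$ be the least integer with $2^J\ge s$. The term $sV_{v'}$ contributes to $\sum_i\log r_i(t_i)$ at most
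$$\sum_{j<J}2^ja+\sum_{j\ge J}2^{-j}s^2/4\le s(2a+1/2).$$
In the same way, $tV_{v''}$ contributes at most $t(2a+1/2)$.

If the path to $u$ has at most $m$ links, then $S_v-R_k=S_v$ involves at most $m+1$ links, all with positive coefficients. Otherwise,
$$S_u-R_k=\sum_{l=0}^{m-1}\frac{m-l}{m}X_{u_l}-\frac1m\sum_{l=0}^{m-1}V_{\sigma(u_l)},$$
and $S_k-R_k$ has the additional term $X_k$. In either case, the links with positive coefficients contribute at most $(m+1)a$.

The $m$ side branches are disjoint, and each $V_{\sigma(u_l)}$ enters (5) with a coefficient in $[-1,0]$. By the second bound in (6), each contributes at most $\sum_{j\ge0}2^{-j}/4=1/2$. The total is at most $m(4a+1)$. The ratio of moments is therefore at most $(e/p^4)^m$, whatever the tree.

Fix $0<\eta\le1/(12m)$ and take blocks of at least $4(e/p^4)^m\eta^{-2}$ probes. By Chebyshev's inequality, each block mean has relative error at most $\eta$ with probability at least $3/4$. By Hoeffding's inequality, each median has this accuracy except with probability $\delta/(4m)$. There are at most $4m$ medians, so all are accurate with probability at least $1-\delta$.

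The product (4) has at most $6m$ factors $\xi_v^{\pm1}$, and $\mathcal M_j(G_k)\le e^m$. On the event just described, $|\hat M_j-\mathcal M_j(G_k)|\le24m\eta e^m$. The least-squares property then gives
$$\max_{j\le m}|\mathcal M_j(\tilde G_k)-\mathcal M_j(G_k)|\le48m^{3/2}\eta e^m\le28^{-m}, \tag{7}$$
provided $\eta=C_1^{-m}$ for a large absolute constant $C_1$. This uses at most $C^m\log(1/\delta)$ probes.

*Step 3: from moments to distributions.* Let $X\sim G_k$, and put $\omega=1/\mathbb Ee^{-X}$ and $U=\omega e^{-X}$. Then $\omega\in[1,e]$, $U\in[e^{-1},\omega]$ and $\mathbb P\{U=\omega\}\ge p$. Define $\tilde X,\tilde\omega,\tilde U$ from $\tilde G_k$ in the same way.

Let $P$ be a polynomial of degree at most $m$ with $|P|\le1$ on $[0,1]$. Bernstein's growth inequality [13] gives $|P(z)|\le(3+\sqrt{10})^m\le7^m$ on the complex unit circle. By Cauchy's estimate, the coefficients of $P$ have absolute sum at most $14^m$. Thus (7) implies, for every polynomial $P$ of degree at most $m$,
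$$|\mathbb EP(U)-\mathbb EP(\tilde U)|\le2^{-m}\sup_{[0,1]}|P|. \tag{8}$$

We first locate the atom. By symmetry, suppose that $\omega\ge\tilde\omega$. Take $P(x)=T_l(2x/\tilde\omega-1)^2$, where $T_l$ is the Chebyshev polynomial of degree $l=\lfloor m/2\rfloor$. This polynomial is nonnegative, and it is at most 1 on $[0,\tilde\omega]$. So (8) gives $pP(\omega)\le2$. Since $T_l(1+x)\ge1+l^2x$ for $x\ge0$,
$$|\log\omega-\log\tilde\omega|\le\frac{\sqrt{2/p}}{2l^2}\le\frac{C}{m^2}. \tag{9}$$

Next, $\mu_k=\log\omega-\mathbb E\log U$. The Taylor polynomial of degree $m$ for $\log x$ about $x=2$ has error $O(0.82^m)$ on $[e^{-1},e]$, and is bounded by $m+1$ on $[0,1]$. By (8), $\mathbb E\log U$ and $\mathbb E\log\tilde U$ differ by $O(0.82^m)$. With (9), this proves the bound for the mean.

Finally, Jackson's theorem [13] approximates every 1-Lipschitz function on $[0,e]$ to within $O(1/m)$ by a polynomial of degree $m$. If the function vanishes at 0, the polynomial is bounded by an absolute constant. The dual formula for $W$ and (8) show that the laws of $U$ and $\tilde U$ are $O(1/m)$ apart. Now $X=\log\omega-\log U$, and the logarithm is $e$-Lipschitz on $[e^{-1},e]$. Together with (9), this gives $W(\tilde G_k,G_k)\le C/m$. $\square$

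## APPENDIX E
## PROOF OF PROPOSITION 4

Consider one probe, and discard the links that lead to no receiver in its group. Let $\Pi_v$ be the joint law of the delays accumulated from $v$ to the remaining receivers below it. Let $\mathsf T_s$ add $s$ to every finite coordinate. For a finite signed measure $\nu$, put $\nu\star\Pi=\int\mathsf T_s\Pi\,\nu(ds)$. Write $\|\cdot\|$ for the total variation norm. Call $\nu$ *$m$-null* if it integrates every polynomial of degree less than $m$ to zero.

*Lemma 1:* Assume (i) or (ii), and let $v$ be an interior node at or below $k$. Let the links leaving $v$ have arbitrary distributions, and let $F_i$ be uniform on $[0,1]$ for all links further below $v$. There are constants $C$ and $z_0,\gamma,\lambda\in(0,1)$, depending only on the parameters in Proposition 4, such that
$$\|\nu\star\Pi_v\|\le C\|\nu\|\Big[(\Delta/z_0)^m+\gamma^{h_v}\lambda^{-m}\Big]$$
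for all $m\ge1$, all $\Delta>0$ and every $m$-null measure $\nu$ on $[0,\Delta]$.

*Proof:* Condition on the delays of the links leaving $v$, and on the *type* of each lower link: zero, positive or lost. The set of receivers reached from each node is then fixed.

For $w$ strictly below $v$, let $Q_w$ be the conditional law of the delays from $w$ to the receivers reached from $w$. Let $\ell_w$ be the least number of positive links on a path from $w$ to such a receiver, with $\ell_w=\infty$ if there is none. Let $\partial$ be the distributional derivative in the direction $(1,\dots,1)$, taken to be zero when there are no coordinates.

Define polynomials by $d_r=1$ at receivers and $d_w=\prod_{i\in\mathcal D(w)}e_i$, where
$$e_i(z)=\begin{cases}d_i(z),&\text{if link } i\text{ is zero},\\ 1+2\int_0^zd_i(t)\,dt,&\text{if link } i\text{ is positive},\\ 1,&\text{if link } i\text{ is lost}.\end{cases}$$
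They have nonnegative coefficients and constant term 1. Writing $[z^j]$ for the coefficient of $z^j$, we claim that
$$\|\partial^jQ_w\|/j!\le[z^j]d_w\qquad\text{for }0\le j\le\ell_w. \tag{10}$$

At a receiver, $\ell_w=0$ and the claim is trivial. Otherwise $Q_w$ is a product measure with one factor for each child $i$.

- A zero link contributes the factor $Q_i$.
- A lost link contributes a factor with no coordinates.
- A positive link contributes $\int_0^1\mathsf T_xQ_i\,dx$. Its derivative is $Q_i-\mathsf T_1Q_i$, so its $j$th derivative has norm at most $2\|\partial^{j-1}Q_i\|$.

By induction, the $j$th derivative of each factor has norm at most $j!\,[z^j]e_i$ for all $j\le\ell_w$. Leibniz's rule gives (10).

Let $Q$ be the conditional law corresponding to $\Pi_v$. It is a product of translates of those $Q_i$, $i\in\mathcal D(v)$, with $X_i<\infty$. Put $d=\prod_{i\in\mathcal D(v)}d_i$ and $\ell=\min_{i\in\mathcal D(v)}\ell_i$. If $\ell\ge m$, then $\|\partial^mQ\|/m!\le[z^m]d$.

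For a smooth, compactly supported $\phi$ with $|\phi|\le1$, the function $s\mapsto\int\phi\,d(\mathsf T_sQ)$ has $m$th derivative bounded by $\|\partial^mQ\|$. The measure $\nu$ annihilates its Taylor polynomial of degree $m-1$. Hence $\|\nu\star Q\|\le\|\nu\|\Delta^m[z^m]d$ when $\ell\ge m$. Otherwise we use $\|\nu\star Q\|\le\|\nu\|$. Averaging over the conditioning gives
$$\|\nu\star\Pi_v\|\le\|\nu\|\big(\Delta^m\,\mathbb E[z^m]d+\mathbb P\{\ell<m\}\big). \tag{11}$$

*Case (i).* Put $x=1-\rho$ and $z_0=x^2/(8b)$. We show by induction that $\mathbb Ed_w(z_0)\le1+x$. Since $\int_0^{z_0}d_i\le z_0d_i(z_0)$, and $d_i$ is independent of the type of link $i$,
$$\mathbb Ee_i(z_0)\le1+q_i\big(\mathbb Ed_i(z_0)-1\big)+2z_0\,\mathbb Ed_i(z_0)\le1+q_ix+4z_0.$$
The factors $e_i$ are independent, so
$$\mathbb Ed_w(z_0)\le\exp(\rho x+4bz_0)=\exp(x-x^2/2)\le1+x.$$
This closes the induction and gives $\mathbb E[z^m]d\le2^bz_0^{-m}$.

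Now put $\lambda=x/(2b)$ and $\gamma=(1+\rho)/2$. Give each receiver reached from $w$ the weight $\lambda^j$, where $j$ is the number of positive links on its path from $w$. Let $\Phi_w$ be the expected total weight. Then $\Phi_r=1$, and
$$\Phi_w\le\sum_{i\in\mathcal D(w)}(q_i+\lambda)\Phi_i\le\gamma\max_i\Phi_i.$$
Thus $\Phi_w\le\gamma^{h_w}$. Markov's inequality gives $\mathbb P\{\ell<m\}\le b\gamma^{h_v-1}\lambda^{-m}$.

*Case (ii).* Let $g_w\ge1$ be the number of group receivers at or below $w$. By induction, the coefficients of $d_w$ are bounded by those of $e^{2g_wz}$. Indeed, the bound passes to products, and
$$1+2\int_0^ze^{2g_wt}\,dt=1+(e^{2g_wz}-1)/g_w.$$
Hence $[z^m]d\le z_0^{-m}$ with $z_0=1/(2g)$.

Take $\lambda=1/2$ and $\gamma=(1+\bar p)/2$. There are at most $g$ paths from children of $v$ to group receivers, and each has expected weight at most $\gamma^{h_v-1}$. So $\mathbb P\{\ell<m\}\le g\gamma^{h_v-1}\lambda^{-m}$.

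In both cases, substitution in (11) proves the lemma. $\square$

*Changing one link.* Set $\Delta=z_0/e$. Choose $c$ so small that $2\le m\le ch_k$ implies both $h_k\ge2$ and $\gamma^{h_k-1}\lambda^{-m}\le e^{-m}$. In the constructions below, every $F_i$ not otherwise specified is uniform on $[0,1]$.

Suppose that the conditional delay distribution of a link $v$ changes from $G$ to $G'$. The other links are independent of it, so the law of one probe changes in norm by at most $\|(G-G')\star\Pi_v\|$. Let $v$ be $k$ or a child of $k$, and let $G-G'$ be $m$-null on $[0,\Delta]$. Lemma 1 then gives
$$\|(G-G')\star\Pi_v\|\le Ce^{-m}. \tag{12}$$

*The first pair.* Put $\kappa=(1-\bar p)/4$ and $\eta=\kappa\Delta/m^2$. For a polynomial $P$ of degree less than $m$, the Markov brothers' inequality [13] states that
$$\sup_{[0,\Delta]}|P'|\le\frac{2m^2}{\Delta}\sup_{[0,\Delta]}|P|.$$
So $P$ varies by at most $2\kappa\sup_{[0,\Delta]}|P|$ on $[0,\eta]$. Since $2\kappa\le1/2$, we get $\sup_{[0,\Delta]}|P|\le2\sup_{[\eta,\Delta]}|P|$, and therefore
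$$|P(\eta)-P(0)|\le4\kappa\sup_{[\eta,\Delta]}|P|.$$

Give these polynomials the supremum norm on $[\eta,\Delta]$. The functionals $P\mapsto\int_\eta^\Delta P\psi$ with $\|\psi\|_1\le1$ form a convex set whose support function is this norm. Its closure is thus the dual unit ball. In finite dimensions, a convex set contains the interior of its closure. Hence there is $\psi\in L^1[\eta,\Delta]$ with $\|\psi\|_1\le5\kappa$ and
$$\int P\psi=P(\eta)-P(0)\qquad(\deg P<m).$$
Taking $P=1$ shows that the positive and negative parts $\psi^\pm$ have a common integral $a\le5\kappa/2<1-\bar p$.

Let $\chi$ be the uniform density on $[\eta,\Delta]$. For $i\in\{k\}\cup\mathcal D(k)$, define $G_i^1$ and $G_i^0$ by
$$G_i^1=p_i\delta_0+\big[p_i\psi^++(1-p_i-p_ia)\chi\big]dx,$$
$$G_i^0*\delta_\eta=p_i\delta_\eta+\big[p_i\psi^-+(1-p_i-p_ia)\chi\big]dx.$$
Both are distributions on $[0,\Delta]$ with mass exactly $p_i$ at zero and an absolutely continuous remainder. The difference
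$$G_i^1-G_i^0*\delta_\eta=p_i(\delta_0-\delta_\eta+\psi\,dx)$$
is $m$-null. Since $m\ge2$, the mean of $G_i^1$ exceeds that of $G_i^0$ by $\eta$.

Compare the following four models.

| Model | Link $k$ | Each link $i\in\mathcal D(k)$ |
|---|---|---|
| 1 | $G_k^0$ | $G_i^1$ |
| 2 | $G_k^0$ | $G_i^0*\delta_\eta$ |
| 3 | $G_k^0*\delta_\eta$ | $G_i^0$ |
| 4 | $G_k^1$ | $G_i^0$ |

Models 2 and 3 give the same law for the observations. To pass from Model 1 to Model 2, apply (12) to the children one at a time. At most $b$ of them affect the probe in case (i), and at most $g$ in case (ii). To pass from Model 3 to Model 4, apply (12) at $k$. Thus Models 1 and 4 are within $Ce^{-m}$ for one probe, and their values of $\mu_k$ differ by $\kappa\Delta/m^2$. They form the first pair.

*The second pair.* Now put $\eta=\Delta/(m+1)$. Let $J$ be binomial with parameters $m$ and $1/2$, and let $V$ be independent and uniform on $[0,1/2]$. Let $F^0$ and $F^1$ be the laws of $\eta(J+V)$ given that $J$ is even and odd, respectively. Use these as the two choices of $F_k$.

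An $m$th finite difference annihilates polynomials of degree less than $m$, so $F^0-F^1$ is $m$-null on $[0,\Delta]$. Hence (12) applies. The supports of $F^0$ and $F^1$ are $\eta/2$ apart, so the two distributions $G_k$ are at least $(1-\bar p)\eta/2$ apart in $W$.

*Many probes.* The two pairs do not depend on the receiver group, and the one-probe bounds are uniform over groups. Couple the two experiments probe by probe. While the observations agree, an adaptive design selects the same next group in both. The total variation distance after $n$ probes is therefore at most $Cne^{-m}$. This proves (a)–(c).

For the mean, take $m=\lfloor\min\{ch_k,\sqrt{c/(3\varepsilon)}\}\rfloor$. If $m\ge2$, the two means differ by at least $3\varepsilon$. A successful estimator then forces the total variation distance to be at least $1/2$, so $n\ge e^m/(2C)$. If $m<2$, then $\min\{h_k,\varepsilon^{-1/2}\}$ is bounded by a constant, and the claim follows from $n\ge1$ after decreasing $c$. For the distribution, use the second pair with $m=\lfloor\min\{ch_k,c/(3\varepsilon)\}\rfloor$. $\square$

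*Proof of Remark 5:* In the second pair, $F^0$ and $F^1$ have densities at most $2/\eta$. Mix each with the uniform distribution on $[0,1]$, giving the uniform weight $1-\eta$. The densities are then at most 3, the difference is still $m$-null on $[0,\Delta]$, and the separation in $W$ is at least $(1-\bar p)\eta^2/2$. The preceding argument gives the first statement.

For the second statement, compare $G_k=\delta_0$ with $G_k=p_k\delta_0+(1-p_k)\,\mathrm{Unif}[0,\Delta]$. Apply Lemma 1 with $m=1$ and $\Delta=z_0\gamma^{h_k}$. The one-probe laws are within $C\gamma^{h_k}$, so any reliable test needs $n\ge c\gamma^{-h_k}$. $\square$
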